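\documentclass{amsart}
\usepackage{amsmath,amssymb,parskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\f}{\mathfrak f}
\newcommand{\h}{\mathfrak h}
\newcommand{\e}{\mathsf e}
\newcommand{\locus}[2]{\mathcal Z_{#1,#2}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{sublemma}{Sublemma}
\numberwithin{equation}{section}

\begin{document}

\title{On the Rank-Drop Loci of Generic Neural Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which Lie bracket rank-drop loci of neural vector fields survive a perturbation of the weights. Consider $m\ge2$ fields in sufficiently large dimension $d$, and let $w_k$ be the dimension of the free $k$-step nilpotent Lie algebra on $m$ generators. For generic weights, the set where brackets of length at most $k$ span at most $\rho<\min\{d,w_k\}$ directions has dimension at most $d-(d-\rho)(w_k-\rho)$. Whenever this number is nonnegative, it is attained on an open set of weights. One neuron per coefficient suffices for both statements. For smooth fields, we also prove the transversality conjecture of Kazarian and Shapiro in every rank and dimension.
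\end{abstract}

\maketitle

\section{Introduction}

Suppose that the coefficients of a control system $\dot z=\sum_{i=1}^m u_iX_i(z)$ on $\R^d$ are neural networks. The directions in which the state can be steered are described by the spans $\Delta^k(z)$ of the Lie brackets of length at most $k$. The places where directions are missing form the \emph{rank-drop loci}
\[
\locus{k}{\rho}:=\{z\in\R^d:\ \dim\Delta^k(z)\le\rho\}.
\]
For Riccati activations, Gharesifard~\cite{G} bounded the Betti numbers of these sets uniformly over the weights, and remarked that the depth at which full rank is reached varies with the weights. A uniform bound has to accommodate the most degenerate networks. We ask which loci are still there after the weights are slightly perturbed.

Genericity has a long history in geometric control. Lobry~\cite{Lo} showed that a generic pair of smooth fields is bracket generating, and related theorems cover ensembles and models of deep learning~\cite{ABS,CLT,AL}. The classical argument uses the brackets $\ad_{X_1}^jX_2$, with $j$ of the order of $d$. Generic growth vectors were studied by Gershkovich and Vershik~\cite{GV}. The work closest to ours is that of Kazarian and Shapiro~\cite{KS}. They conjectured that the brackets of a generic rank-$m$ distribution are transversal to all rank strata. They proved this for $m=2$, $d\le8$, and for $m\ge3$, $d\le m(m+1)(2m+1)/6$, and they record that a similar statement was known up to codimension $d-\sqrt d$. For matrices, Klep and \v Spenko~\cite{KSp} showed that words of logarithmic length in a generic tuple span the matrix algebra.

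Results on generic smooth fields do not transfer to a fixed architecture. With one neuron per coefficient there are only $md(d+3)$ weights, while the relevant jet space has dimension superpolynomial in $d$. We show that the loci nevertheless obey the dimension formula for a generic matrix, and that the formula is sharp for each architecture considered. This identifies the exact bracket length needed for generic weights, which is $\log_md+\log_m\log d+O(1)$.

We also obtain two results on smooth fields. The same dimension bound holds after almost every \emph{affine} perturbation of arbitrary smooth fields, and the conjecture of Kazarian and Shapiro is true. The last result holds in all dimensions. The others are proved for $d$ large in terms of $m$.

The proof for networks degenerates them to affine fields, whose brackets are Lie polynomials in matrices. We reveal these matrices one vector at a time, adapting the exposure process that Ernst-West, Puder and Seidel~\cite{EPS} use for free group algebras. The main work is to show that a linear relation among short words costs more conditions than it saves.

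\section{Neural Vector Fields: A Genericity Problem}

A network with architecture $(d,L,n_1,\dots,n_L)$ computes $c_0+c^\top h^{(L)}(z)$, where
\[
h^{(0)}(z)=z,\qquad h^{(\ell)}(z)=\sigma\big(W^{(\ell)}h^{(\ell-1)}(z)+b^{(\ell)}\big)\in\R^{n_\ell}
\]
and $\sigma$ acts componentwise. Fix $m\ge2$. As in~\cite{G}, each coefficient $X_{i,p}$ of $X_1,\dots,X_m$ is computed by its own network with this architecture. By \emph{weights} we mean all parameters of these $md$ networks. A property is \emph{generic} if it holds on an open dense set of weights of full measure.

Throughout, some derivative $\zeta=\sigma^{(r)}$, $r\ge0$, solves a Riccati equation $\zeta'=a_0+a_1\zeta+a_2\zeta^2$ on all of $\R$, and $\sigma'>0$. The logistic function, $\tanh$ and softplus are examples.

\begin{definition}
An architecture is \emph{admissible} if, for every $1\le\ell<L$, either $n_{\ell+1}\le n_\ell$ or $n_\ell>d$.
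\end{definition}

All shallow architectures are admissible, as are all architectures of constant width, including width one.

Let $\f=\bigoplus_{j\ge1}\f^j$ be the free Lie algebra on $x_1,\dots,x_m$. Put $\f_k:=\bigoplus_{j\le k}\f^j$ and $w_k:=\dim\f_k$. Witt's formula gives $\dim\f^k\sim m^k/k$. The space $\Delta^k(z)$ is the image of
\[
E_k(z):\f_k\to\R^d,\qquad Y\mapsto Y(X_1,\dots,X_m)(z).
\]
Thus $\locus k\rho=\R^d$ when $\rho\ge\min\{d,w_k\}$. For smaller $\rho$, the matrices of rank $\rho$ have codimension $(d-\rho)(w_k-\rho)$ in $\Hom(\f_k,\R^d)$.

{\bf Problem Statement:} For a fixed architecture, determine the pairs $(k,\rho)$ for which $\locus k\rho$ is nonempty on an open set of weights, and the largest dimension it can have for generic weights.

\section{Main Results}

We begin with the case $\rho=d-1$, which concerns controllability. Below, $d_0(m)$ is a constant depending only on $m$. We have not tried to optimize it.

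\begin{proposition}\label{prop:depth}
Let $d\ge d_0(m)$, fix an admissible architecture, and set
\[
k_*:=\min\{k:\ w_k\ge2d\}=\log_md+\log_m\log d+O(1).
\]
For generic weights, $\Delta^{k_*}(z)=\R^d$ at every $z\in\R^d$. On a nonempty open set of weights, $\Delta^{k_*-1}(z)\ne\R^d$ at some $z$.
\end{proposition}

By the Chow--Rashevskii theorem, a system whose weights are drawn from any density is therefore almost surely controllable within every connected open set. The length $k_*$ does not depend on the depth, the widths or the activation. The same is true of the general answer.

\begin{theorem}\label{thm:main}
Let $d\ge d_0(m)$ and fix an admissible architecture. For $0\le\rho<\min\{d,w_k\}$, put
\[
\mathfrak d(k,\rho):=d-(d-\rho)(w_k-\rho).
\]
\begin{enumerate}
\item For generic weights, $\dim\locus k\rho\le\mathfrak d(k,\rho)$ for all such $(k,\rho)$. In particular, $\locus k\rho$ is empty when $\mathfrak d(k,\rho)<0$.
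\item If $\mathfrak d(k,\rho)\ge0$, then $\dim\locus k\rho=\mathfrak d(k,\rho)$ on a nonempty open set of weights.
\end{enumerate}
\end{theorem}

The loci are triangulable, so for generic weights their Betti numbers vanish in all degrees above $\mathfrak d(k,\rho)$.

\subsection{Smooth Vector Fields}

If an affine skip connection is present, no hypothesis on the architecture is needed.

\begin{theorem}\label{thm:affine}
Let $d\ge d_0(m)$ and let $X_1,\dots,X_m$ be any smooth fields on $\R^d$. For almost every $(A_i,a_i)_{i\le m}$, each locus $\locus k\rho$, $\rho<\min\{d,w_k\}$, of the fields $X_i(z)+A_iz+a_i$ lies in a countable union of submanifolds of dimension $\mathfrak d(k,\rho)$. It is empty if $\mathfrak d(k,\rho)<0$.
\end{theorem}

When all smooth perturbations are allowed, we obtain a stronger conclusion in every dimension. Stratify $\Hom(\f_k,\R^d)$ by the manifolds
\[
\Sigma(\rho_1,\dots,\rho_k):=\{E:\ \rank E|_{\f_j}=\rho_j\ \text{ for }j\le k\}.
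\]

\begin{theorem}\label{thm:KS}
Let $m\ge2$ and $d\ge1$. For a residual set of $m$-tuples of smooth fields on $\R^d$, every map $E_k$ is transversal to every stratum. The same holds, in local frames, for a residual set of rank-$m$ distributions on any $d$-manifold.
\end{theorem}

The second assertion is the conjecture of~\cite[\S5]{KS}. It removes the transversality assumption from the formula given there for the cohomology classes of generic degeneracy loci.

\section{Proof of main results}

\subsection{Mathematical Preliminaries}

The empty set has infinite codimension. Since $\sigma$ is Pfaffian on $\R$, it is definable in an o-minimal structure~\cite{Wi}, and we use the dimension theory of definable sets~\cite{vdD}. We also use two standard facts about a complex \emph{cone} $Z$, meaning a common zero set of homogeneous polynomials.
\begin{enumerate}
\item[(C1)] For every linear subspace $\mathcal L$, we have $\codim Z\ge\codim_{\mathcal L}(Z\cap\mathcal L)$.
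\item[(C2)] If the equations depend polynomially on $\varepsilon$, then $\dim Z_\varepsilon\le\dim Z_0$ for all but finitely many $\varepsilon$.
\end{enumerate}
A \emph{tower} is a variety obtained from a point by repeatedly taking a Zariski open subset of an affine bundle, all defined over $\R$. A nonempty tower is irreducible, and its real points are Zariski dense.

Scalars are complex in the algebraic arguments. Let $T=\bigoplus_jT_j$ be the free associative algebra on $x_1,\dots,x_m$, which is the enveloping algebra $\mathcal U(\f)$. Write $\bar y$ for the top-degree part of $y\in T$. For a subalgebra $\h\subset\f$, let $\bar\h$ be the span of the top parts of its elements. We recall two classical theorems, valid over $\R$ as well; see~\cite{Re}.

\emph{Poincar\'e--Birkhoff--Witt.} The algebra $T$ is a free left $\mathcal U(\h)$-module on the ordered monomials in a basis of a complement of $\h$. When filtered by the number of Lie factors, $T/T\h$ has associated graded $\mathrm{Sym}(\f/\h)$, as a $\mathrm{Sym}(\f)$-module. In particular, $\f\cap T\h=\h$.

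\emph{Shirshov--Witt.} Any family in $\h$ whose top parts give a basis of $\bar\h/[\bar\h,\bar\h]$ freely generates $\h$.

Suppose that all nonzero elements of a subspace $K\subset\f_k$ have degree greater than $k/2$. Choose a basis of $K$ with independent top parts. By Shirshov--Witt these top parts generate a subalgebra freely, and hence
\begin{equation}\label{eq:short}
\text{the subalgebra generated by $K$ meets $\f_k$ exactly in $K$.}
\end{equation}

The next lemma limits how many Lie polynomials one or two associative relations can annihilate.

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item Let $\h\cap\f_e=0$. If $f\in T$ is nonconstant of degree at most $e$ and $g\notin\C+T\h$, then $fg\notin\f+T\h$. In particular, for nonconstant $g$, both $\f\cap Tg$ and $\f\cap gT$ lie in $\C g$.
\item Let $I\ne T_{\ge1}$ be a right ideal generated by two homogeneous elements of positive degree, and let $k\ge3$. The image of $\f^{k-2}\oplus\f^{k-1}\oplus\f^k$ in $T/I$ has dimension at least $\frac12\dim\f^{k-2}$.
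\item Let $2\le e\le k/2$, and let $f,g$ be homogeneous with $1\le\deg f\le e$ and $1\le\deg g\le k-e$. The image of $\f^k$ in $T/(fT+Tg)$ has dimension at least $\dim\f^{k-2}-km^{k-e}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Proof of} (1). The symbol of $f$ lies in $\mathrm{Sym}(\f_e)$, which injects into the domain $\mathrm{Sym}(\f/\h)$. The symbols of $f$ and $g$ there have positive degree, so that of $fg$ has degree at least two. For the last assertion, take $\h=0$.

\emph{Proof of} (2). Reduce one generator by the other, so that neither lexicographic leading word is a prefix of the other; discard a generator that becomes zero. Every leading word of $I$ then begins with one of these words. Since $I\neq T_{\ge1}$, some two-letter word $yy'$ is neither a prefix nor an extension of either. Thus $yy'T\cap I=0$.

Let $Z\in\f^{k-2}$, and suppose that $Z$, $[y,Z]$, $[y',Z]$ and $[y,[y',Z]]$ all lie in $I$. Then $yZ$ and $y'Z$ lie in $I$. The identity
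\[
[y,[y',Z]]=yy'Z-yZy'-y'Zy+Zy'y
\]
gives $yy'Z\in I$, so $Z=0$. Hence $Z$ is determined by these four classes modulo $I$, and each degree occurs at most twice among them.

\emph{Proof of} (3). Change the letters linearly so that neither $f$ nor $g$ is a scalar multiple of a power of $x:=x_1$. Write $T_k=T_e\otimes T_{k-e}$. Define the weight of a word to be the number of initial $x$'s in its first factor plus the number of final $x$'s in its second.

Let $f_0$ be the part of $f$ with the least number $\alpha$ of initial $x$'s, and $g_0$ the part of $g$ with the least number $\beta$ of final $x$'s. The span of the lowest-weight parts of $(fT+Tg)_k$ contains $(f_0T+Tg_0)_k$. They are equal, since both have codimension
\[
(m^e-m^{e-\deg f})(m^{k-e}-m^{k-e-\deg g}).
\]
So every word in such a lowest part has exactly $\alpha$ initial $x$'s or exactly $\beta$ final $x$'s.

Let $H\subset T_{k-2}$ be spanned by the words $x^i\omega x^j$ with $i+j=e-2$. Then $\dim H\le km^{k-e}$. Take $Z\in\f^{k-2}\setminus H$. Its words with the fewest initial plus final $x$'s form a sum $\sum_\omega p_\omega(\mathsf L,\mathsf R)\omega$. Here $\omega$ neither begins nor ends with $x$, the operators $\mathsf L,\mathsf R$ are left and right multiplication by $x$, and the $p_\omega$ are homogeneous of a common degree less than $e-2$. The lowest-weight part of $\ad_x^2Z$ is then $\sum_\omega(\mathsf L-\mathsf R)^2p_\omega\,\omega$.

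A nonzero homogeneous multiple of $(\mathsf L-\mathsf R)^2$ has at least three monomials, while the previous paragraphs allow at most two for each $\omega$. Therefore $\ad_x^2Z\notin fT+Tg$, and the bound follows.
\end{proof}

We now introduce the linear models. Fix $\iota\in\{0,1,2\}$, and put
\[
M:=T_{\ge\iota},\qquad V:=\C^n,\qquad \Theta:=\mathrm{End}(V)^m\times\Hom(T_\iota,V).
\]
Each $y\in M$ has a unique expression $y=y_0+\sum_ix_i\,\partial_iy$ with $y_0\in T_\iota$ and $\partial_iy\in M$. A point $\theta=(A,v)\in\Theta$ defines a linear map $\ev=\ev_\theta:M\to V$ by
\begin{equation}\label{eq:ev}
\ev(y)=v(y_0)+\sum_iA_i\ev(\partial_iy).
\end{equation}
Its kernel $J$ is a left submodule. If $\iota=1$, $v(x_i)=a_i$ and $X_i(z)=A_iz+a_i$, then
\begin{equation}\label{eq:affine}
Y(X)(0)=(-1)^{j-1}\ev(Y)\qquad\text{for }Y\in\f^j.
\end{equation}

\begin{definition}
An \emph{exposure sequence} is a list $y_1,\dots,y_N\in M$ such that all $\partial_iy_q$ lie in $S^{q-1}:=\mathrm{span}(y_1,\dots,y_{q-1})$. Given $\theta$, step $q$ is \emph{forced} if $y_q\in S^{q-1}+\sum_ix_i(J\cap S^{q-1})$. It is a \emph{coincidence} if it is not forced and $\ev(y_q)\in\ev(S^{q-1})$. At a coincidence we choose a \emph{relation} $g\in J\cap(y_q+S^{q-1})$.
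\end{definition}

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item The points $\theta$ with a given restriction $\varphi=\ev|_{S^{q-1}}$ form an affine subspace $\Theta_\varphi$. On it, $\ev(y_q)$ is constant if the step is forced, and is otherwise an affine map onto $V$. Hence having at least $\nu$ coincidences is a condition of codimension at least $\nu(n-N)$.
\item The space $J\cap S^q$ is obtained from $J\cap S^{q-1}$ by adjoining the relation at a coincidence, an element $y=\sum_ix_i\partial_iy$ with all $\partial_iy\in J$ at a forced step, and nothing otherwise. Hence it lies in the submodule generated by the relations found so far.
\end{enumerate}
\end{lemma}

\begin{proof}
View $\theta$ as a linear map $T_\iota\oplus V^m\to V$, and put $\pi(y):=(y_0,\varphi\partial_1y,\dots,\varphi\partial_my)$. By~\eqref{eq:ev}, the set $\Theta_\varphi$ is defined by $\theta\pi=\varphi$ on $S^{q-1}$, and on it $\ev(y_q)=\theta\pi(y_q)$. The step is forced exactly when $\pi(y_q)\in\pi(S^{q-1})$. This proves (1), and (2) follows from the definitions.
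\end{proof}

For $\iota=2$, let $\Theta'\subset\Theta$ be defined by $v(x_ix_m)=0$ for all $i$. When working in $\Theta'$, we start every sequence with the words $x_ix_m$, whose relations lie in $Tx_m$, and count only the later coincidences.

\subsection{Main proofs}

The central estimate concerns the linear models. Put $U:=M\cap\f_k$ and $u:=\dim U$. For $0\le\rho<\min\{n,u\}$, let
\[
s:=u-\rho,\qquad t:=n-\rho,\qquad D:=\{\theta\in\Theta:\ \rank\ev_\theta|_U\le\rho\}.
\]

\begin{proposition}\label{prop:linear}
For $n$ sufficiently large in terms of $m$, the following hold.
\begin{enumerate}
\item $\codim D\ge\min\{st,\,n+\gamma_\iota\}$, where $(\gamma_0,\gamma_1,\gamma_2)=(0,1,m)$.
\item If $\iota=2$ and $st\ge n/2$, then $D\cap\Theta'$ has codimension at least $m$ in $\Theta'$.
\item Let $\iota=1$ and $st\le n$. Every component of $D$ of codimension $st$ has a Zariski dense set of real points at which $\theta\mapsto\ev_\theta|_U$ meets the manifold of rank-$\rho$ maps transversally.
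\end{enumerate}
\end{proposition}

\begin{proof}
Implied constants depend only on $m$. If $k$ exceeds the first length at which $u\ge3n$, replace $k$ by that length and $\rho$ by $n-1$. Then increase $\rho$ for as long as $(s-1)(t-1)\ge n+m$. These changes enlarge $D$, preserve the claimed bounds, and do not occur when $st\le n$. We may therefore assume
\[
m^k=O(n\log n),\qquad (s-1)(t-1)<n+m.
\]
If $\iota=0$, discard the subspace $v=0$, which has codimension $n$. Then $J\cap\C=0$ in all cases. In (3), the rank equals $\rho$ on a dense open subset of the component, by (1) applied to $\rho-1$ if $\rho>0$.

\emph{Case $t>n^{4/5}$.} Here $s=O(n^{1/5})$, and we parametrize kernels. For $\theta\in D$, choose independent $Y_1,\dots,Y_s\in J\cap U$, with $\kappa:=\deg Y_1$ the largest of their degrees. Let $K$ be their span.

We build an exposure sequence in stages. Stage $0$ lists the words of $M$ of length at most $\kappa/2$, by increasing length. Stage $h\ge1$ lists the iterated quotients $\partial_\omega Y_h$ with $|\omega|<\kappa/2$, by decreasing $|\omega|$, and ends with $Y_h$. The length of the sequence is at most some $N=O(sm^{k/2})=o(n^{4/5})$. Thus
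\begin{equation}\label{eq:slack}
n-u=t-s\ge2N+m.
\end{equation}
In $\Theta'$, Lemma~\ref{lem:alg}(1) gives $Y_1\notin Tx_m$, so a coincidence occurs by the end of stage $1$. Allowing $u$ parameters for $Y_1$, we obtain codimension at least $n-N-u\ge m$. This proves (2).

Call $(\theta,Y_1,\dots,Y_s)$ \emph{bad} if, for some $h\ge1$, stages $0,\dots,h$ contain more than $h$ coincidences. That event involves only $Y_1,\dots,Y_h$. By Lemma~\ref{lem:exp} and~\eqref{eq:slack}, the points $\theta$ occurring in bad tuples have codimension at least
\[
\min_{h\ge1}\big((h+1)(n-N)-hu\big)=2(n-N)-u\ge n+m.
\]

Consider a tuple that is not bad. If stage $0$ produced a relation $g$, it would be the only one through stage $1$. Then $Y_1\in Tg$, so $Y_1\in\C g$, which is impossible by degree. Hence all nonzero elements of $K$ have degree greater than $\kappa/2$.

We claim that each stage $h\ge1$ has exactly one coincidence, with relation in $\sum_{i\le h}TY_i$. Assume this for the earlier stages, and let $\h$ be generated by $Y_1,\dots,Y_{h-1}$. By~\eqref{eq:short}, $Y_h\notin T\h$. So stage $h$ has a coincidence, and it has only one because the tuple is not bad. Let $g$ be its relation.

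Lemma~\ref{lem:exp}(2) gives $Y_h\in fg+T\h$ for some $f$. At a forced step $\partial_\omega Y_h$, the elements $\partial_iy$ in that lemma lie in the span of the earlier stages and of the $\partial_{\omega'}Y_h$ with $|\omega'|>|\omega|$. The degree of the coefficient of $g$ therefore grows by at most one each time $|\omega|$ decreases, and we may take $\deg f<\kappa/2$. Moreover, $g\in J\setminus T\h$ and $T\h\subset J$, so $g\notin\C+T\h$. By Lemma~\ref{lem:alg}(1), $f$ is a nonzero constant, which proves the claim.

It follows that $J\cap S^q=TK\cap S^q$ for all $q$. For fixed $Y_1,\dots,Y_s$, the types of all steps are thus determined, and at each of the $s$ coincidences the new value is determined by the earlier ones. This has codimension $sn$. The $Y_h$ have $su$ parameters, and each $\theta\in D$ admits a family of them of dimension at least $s^2$. The remaining part of $D$ therefore has codimension at least $sn-su+s^2=st$, proving (1).

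A component as in (3) must come from tuples that are not bad and whose $Y_h$ fill a dense subset of $U^s$. Restrict to an open subset of $U^s$ on which the dimensions above and the types of the steps are constant. By Lemma~\ref{lem:exp}(1), the tuples over it form a tower, so real points are dense. The same lemma shows that the $\theta$-derivative of the values of the $s$ relations is onto $V^s$. The relations lie in $TK$ and $\ev(K)=0$, so this derivative factors through that of $(\ev Y_h)_{h\le s}$. The latter is then onto $V^s$, which gives transversality.

\emph{Case $t\le n^{4/5}$.} Here $u\ge n/2$, and we parametrize cokernels. Put
\[
j:=\lceil0.9k\rceil,\qquad e:=k-j,\qquad N:=\dim T_{\le j}+t\dim T_{\le e}.
\]
Then $N=o(n)$ and $km^j=o(n)$. The bounds in Lemma~\ref{lem:alg}(2) and (3) are thus at least $\delta n$ for some $\delta=\delta(m)\in(0,\frac12)$.

Expose the words of $M_{\le j}$. Two coincidences have codimension at least $2(n-N)\ge n+m$. Otherwise $\varphi:=\ev|_{M_{\le j}}$ satisfies $\ker\varphi\subset Tg$, where $g=0$ if there is no coincidence, and $g$ is the relation if there is one. Fix such a $\varphi$.

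\begin{sublemma}
Consider the tuples $(\theta,\lambda_1,\dots,\lambda_t)$ with $\theta\in\Theta_\varphi$ and with independent $\lambda_h\in V^*$ annihilating $\ev(U)$. To each one we can attach right ideals $I_1,\dots,I_t$, with $I_h$ generated by $q_h$ homogeneous elements of degrees in $[1,e]$, so that the following holds. Put
\[
\chi_h:=q_h(n-N)+\dim\frac{U}{U\cap(I_h+T\bar g)}-n+t.
\]
The tuples with given $q_h$ and $\chi_h$ have dimension at most $\dim\Theta_\varphi+t^2-\sum_h\chi_h$.
\end{sublemma}

\noindent{\bf Proof of Sublemma.}
Let $P=\varphi(M_{\le j})$ and $P^-=\varphi(M_{<j})$, of dimensions $p$ and $p^-$. Fixing $\varphi$ amounts to fixing $v$ and the $A_i|_{P^-}$, so $\dim\Theta_\varphi=mn(n-p^-)$. Order words by length and then lexicographically. Call a word of $M_{\le j}$ \emph{standard} if its value is independent of the values of smaller words.

Order the monomials $\e_h\omega$ of $T^t$ by length, then by $h$, then lexicographically. For $|\omega|\le e$, call $\e_h\omega$ \emph{independent} if its covector $\lambda_h\omega(A)$ is independent of those of smaller monomials. Prefixes of independent monomials are independent. Let $l$ be the number of independent monomials, and $l^-$ the number of those of length less than $e$.

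Each dependent monomial whose proper prefixes are independent is the leading term of a relation $\mathbf f\in T^t$, which expresses its covector through smaller independent ones. Let $q$ be the number of these relations. Counting one-letter extensions gives
\begin{equation}\label{eq:tree}
l+q=t+ml^-.
\end{equation}
Grade $T^t$ by length and index. The leading component of each $\mathbf f$ has the form $\e_hf$ with $f$ homogeneous. Let $I_h$ be generated by the $q_h$ elements $f$ arising with index $h$.

In $(M_{\le k})^t$, single out the following monomials: $\e_h\omega'$ with $\omega'$ standard of length less than $j$, and $\e_h\omega\omega'$ with $\e_h\omega$ independent and $\omega'$ standard of length $j$. There are $tp^-+l(p-p^-)$ of them. Every other monomial leads an element $\e_h\omega y$ with $y\in\ker\varphi$, or an element $\mathbf f\omega$ with $\omega\in M$. Choose one such element for each, and let $\mathcal N$ be their span.

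The chosen elements have distinct leading monomials, so the leading components of all elements of $\mathcal N$ lie in $\bigoplus_h\e_h(I_h+T\bar g)$. Since $U^t$ is graded,
\[
\bar u:=\dim\frac{U^t}{U^t\cap\mathcal N}\ \ge\ \sum_h\dim\frac{U}{U\cap(I_h+T\bar g)}.
\]
The functional $\Phi(\e_hy):=\lambda_h\ev(y)$ on $(M_{\le k})^t$ vanishes on $\mathcal N+U^t$, and it determines the restrictions to $P$ of the $l$ independent covectors. Once the set of independent monomials is fixed, we can specify a tuple in four steps:
\begin{enumerate}
\item[(a)] the relations $\mathbf f$, with at most $ql$ parameters;
\item[(b)] the functional $\Phi$, with at most $tp^-+l(p-p^-)-\bar u$ parameters;
\item[(c)] the extensions of the covectors from $P$ to $V$, with at most $l(n-p)$ parameters;
\item[(d)] the matrices $A_i$, with at most $m(n-p^-)(n-l^-)$ parameters.
\end{enumerate}
In (d) we use that $A_i$ is known on $P^-$ and that its transpose is known on $l^-$ independent covectors. By~\eqref{eq:tree}, the total is
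\[
\dim\Theta_\varphi+tn-\bar u-q(n-p^--l).
\]
Since $p^-+l\le N$, the Sublemma follows.\hfill$\bullet$

Each $\theta\in D$ admits a family of $(\lambda_h)$ of dimension at least $t^2$. It therefore suffices to bound $\sum_h\chi_h$ from below.

Suppose first that $g\ne0$. By Lemma~\ref{lem:alg}(1) and (3), $\chi_h$ is at least $s-1$ if $q_h=0$, at least $\delta n-N$ if $q_h=1$, and at least $n-2N$ if $q_h\ge2$. If $st\ge n/2$, this gives
\[
\sum_h\chi_h\ge\min\{st-t,\ \delta n/2\}\ge N+m.
\]
Together with the coincidence, the codimension is at least $n+m$. If $st<n/2$, the coincidence alone has codimension at least $n-N>st$. We also obtain (2): in $\Theta'$, either a later coincidence occurs, or we can take $g=x_m$.

Now suppose that $g=0$. Then $\chi_h=s$ if $q_h=0$, and Lemma~\ref{lem:alg}(1) and (2) give
\[
\chi_h\ge\begin{cases}
s-1+n-N&\text{if }q_h=1,\\
n-2N&\text{if }q_h=2\text{ and }I_h=T_{\ge1},\\
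n+m&\text{in all other cases with }q_h\ge2.
\end{cases}
\]
This proves (1), except when $t=1$ and the middle case occurs. In that case $m=2$ and $\lambda A_i=\mu_i\lambda$ for some scalars $\mu_1,\mu_2$, and we count directly in $\Theta$. For fixed $\lambda$ these are $2(n-1)$ conditions, and the line $\C\lambda$ has $n-1$ parameters. Write $\beta_\omega=\lambda v(\omega)$, identifying a word with its indices. The equation $\lambda\ev(U)=0$ implies
\[
\begin{array}{ll}
\iota=0:&\mu_1\beta_\emptyset=0,\\
\iota=1:&\beta_1=\beta_2=0,\\
\iota=2:&\beta_{12}=\beta_{21},\quad \mu_2\beta_{11}=\mu_1\beta_{12},\quad\mu_1\beta_{22}=\mu_2\beta_{12}.
\end{array}
\]
The last line comes from the brackets of lengths two and three. These systems have codimension $\iota+1$ in the free variables $(\mu,\beta)$. The total is $n+\iota=n+\gamma_\iota$, which completes (1).

If $\iota=1$ and $st\le n$, all these bounds exceed $st$ unless $g=0$ and $q=0$. The conditions $g=0$ and $q=0$ define an open subset of $\Theta\times(V^*)^t$. On it, $\varphi$ is an arbitrary injection and $\Phi$ is an arbitrary functional. Indeed, the two constraints in (d) are compatible, since both assign the value $\Phi(\e_h\omega x_i\omega')$ to $\lambda_h\omega(A)A_i\varphi(\omega')$. Hence $\Phi$ is a submersion there, and the zero set of $\Phi|_{U^t}$ is a tower. Restricting $\Phi$ to $(J\cap U)^t$ gives transversality, and (3) follows.
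\end{proof}

For the next three proofs, put $s=w_k-\rho$, $t=d-\rho$ and $\gamma=\min\{st,d+1\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Restrict to the generic set of weights for which, in every network, $c\ne0$ and $W^{(2)},\dots,W^{(L)}$ have maximal rank. Let $B$ be the subset where $\dim\Delta^k(0)\le\rho$. It suffices to show that $\codim B\ge\gamma$.

To see this, note that translating by $z$ only replaces $b^{(1)}$ by $b^{(1)}+W^{(1)}z$. The pairs of weights and points $z\in\locus k\rho$ then have codimension at least $\gamma$. So $\dim\locus k\rho\le d-\gamma$ outside a closed definable set of weights of positive codimension. Only $k\le k_*$ needs consideration, since all later loci lie in $\locus{k_*}{d-1}$, which is generically empty.

Use coordinates $(a,\eta,W)$ on the weights. Here $a=(X_1(0),\dots,X_m(0))$ replaces the output biases, $W$ collects the first-layer matrices, and $\eta$ collects the rest. Then
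\[
X_{i,p}(z)=a_{i,p}+\phi_{i,p}(W_{i,p}z),\qquad\phi_{i,p}(0)=0,
\]
where $\phi_{i,p}$ depends only on $\eta$.

We may assume that every $d\phi_{i,p}(0)$ is nonzero. This derivative is $c^\top G_LW^{(L)}\cdots W^{(2)}G_1$, with positive diagonal matrices $G_\ell$. If it vanishes, some nonzero row $c^\top G_L\cdots G_{\ell+1}$ annihilates $W^{(\ell+1)}$. Maximal rank forces $n_{\ell+1}>n_\ell$, so $n_\ell>d$ by admissibility. If we use the preactivations at $0$ as coordinates in place of the biases, that row does not depend on $W^{(\ell+1)}$. The condition therefore has codimension $n_\ell>d$.

Fix $(a,\eta)$, replace each $\phi_{i,p}$ by its Taylor polynomial of degree $k$, and complexify $W$. A bracket of length $j$ at $0$ is homogeneous of degree $j-1$ in $W$, so the fiber of $B$ is the real part of a cone. Choose $\xi_{i,p}$ with $d\phi_{i,p}(0)\xi_{i,p}=1$. By (C1), we may restrict to $W_{i,p}=\xi_{i,p}\alpha_{i,p}$, with $\alpha_{i,p}$ a linear form. In other words, we may treat $\phi_{i,p}$ as a function of one variable with $\phi_{i,p}'(0)=1$.

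Let $V=\mathrm{span}\{\partial_p:p\in\Pi\}$ be a coordinate complement to the span of the $a_i$. By (C1) again, set $\alpha_{i,p}=0$ for $p\notin\Pi$. Conjugate by the linear map that fixes the $a_i$ and multiplies $V$ by $\varepsilon$, and reparametrize the forms $\alpha_{i,p}$. The fields become
\begin{equation}\label{eq:degenerate}
a_i+\sum_{p\in\Pi}\varepsilon^{-1}\phi_{i,p}\big(\varepsilon\alpha_{i,p}(z)\big)\,\partial_p.
\end{equation}
The cones for $\varepsilon\ne0$ are all isomorphic, so by (C2) it suffices to treat $\varepsilon=0$. There the fields are $a_i+A_iz$, with arbitrary $A_i:\C^d\to V$. Brackets of length at least two take values in $V$. By~\eqref{eq:affine},
\[
\dim\Delta^k(0)=\rank a+\rank\ev|_U,
\]
where $\ev$ belongs to the model with $\iota=2$, matrices $A_i|_V$ and $v(x_ix_j)=A_ia_j$. We distinguish three cases.

\emph{Case $\rank a\le m-2$.} This alone has codimension $2(d-m+2)\ge d+1$.

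\emph{Case $\rank a=m-1$.} This has codimension $n=d-m+1$, so we may assume $st>n$ and $\rho\ge m-1$. Then $t\le n$, and hence $s\ge2$. After a linear change of letters, $a_m=0$ and the limiting family is $\Theta'$, with parameters $(s-1,t)$. Since $(s-1)t>n/2$, Proposition~\ref{prop:linear}(2) supplies $m$ more conditions, for a total of $d+1$.

\emph{Case $\rank a=m$.} We may assume $\rho\ge m$. The model has $n=d-m$ and parameters $(s,t)$. By Proposition~\ref{prop:linear}(1), every fiber has codimension at least $\min\{st,d\}\ge\gamma-1$. It remains to show that the codimension is at least $\gamma$ for all $(a,\eta)$ outside a set of positive codimension.

Keeping $a$ fixed, divide all output weights $c$ by $\varepsilon$. After rescaling the $\alpha_{i,p}$, this gives~\eqref{eq:degenerate} with the sum over \emph{all} $p$. Its limit is the full affine family with the given $a$. Since $GL_d$ acts transitively on tuples $a$ of rank $m$, Proposition~\ref{prop:linear}(1) with $\iota=1$ shows that the limiting cone has codimension at least $\gamma$. By (C2), the same holds for all but finitely many $\varepsilon$. The definable set of exceptional $(a,\eta)$ thus has empty interior, and so has positive codimension.
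\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and Proposition~\ref{prop:depth}]
Let $st\le d$, and consider the model with $\iota=1$ and $n=d$. Translation by $z$ sends $\theta=(A,a)$ to $\theta_z=(A,a+Az)$. The linear map
\[
Y\mapsto z_0\ev_\theta(Y)+Y(A)z
\]
on $\f_k$ has rank at most $\rho$ on a cone of points $(z_0,z)\in\C^{d+1}$. This cone has dimension at least $d+1-st$, by the codimension bound for determinantal varieties.

For generic $A$, Proposition~\ref{prop:linear}(1) with $\iota=0$ shows that the part with $z_0=0$ has dimension at most $d-st$. The slice $z_0=1$, which is $\{z:\theta_z\in D\}$, is therefore nonempty and has dimension at least $d-st$. Hence $D$ has a component $C$ of codimension at most $st$ for which the map $(\theta,z)\mapsto\theta_{-z}$ from $C\times\C^d$ to $\Theta$ is dominant. By Proposition~\ref{prop:linear}(1), $\codim C=st$.

By generic smoothness and translation equivariance, this map is a submersion at $(\theta,0)$ for general $\theta\in C$. Choose such a $\theta$ among the real points given by Proposition~\ref{prop:linear}(3). At $\theta$, the directions tangent to $C$ and the translation directions together span $\Theta$, and the former are sent to vectors tangent to the rank-$\rho$ manifold. So, for these real affine fields, $E_k$ meets that manifold transversally at $z=0$.

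For any $\phi$ as in the preceding proof and $d\phi(0)\xi=1$, the network $a+\varepsilon^{-1}\phi(\varepsilon\xi\alpha(z))$ converges to $a+\alpha(z)$ locally uniformly with all derivatives. Transversal intersections persist. Thus $\locus k\rho$ contains a manifold of dimension $d-st$ on a nonempty open set of weights, and part (1) gives part (2).

Finally, for $w_k\ge d$ we have $\mathfrak d(k,d-1)=2d-1-w_k$, while for $w_k<d$ the brackets never span. This proves Proposition~\ref{prop:depth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Write a $k$-jet as $(\theta,Q)$, where $\theta$ is its affine part. Let $B_Q$ be the complex variety of those $\theta$ for which $\dim\Delta^k(0)\le\rho$. Scaling all fields gives $\varepsilon B_Q=B_{\varepsilon Q}$. The asymptotic cone of $B_Q$, which has the same dimension as $B_Q$, therefore lies in $B_0=D$. By Proposition~\ref{prop:linear}(1), $\codim B_Q\ge\gamma$ for every $Q$.

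Partition the real set $\{(\theta,Q):\theta\in B_Q\}$ into finitely many manifolds on which the projection to $Q$ has constant rank. Locally, each lies in the zero set of $\gamma$ functions with independent $\theta$-derivatives. For fixed $z$, the perturbation changes the affine part of the jet by an affine bijection and leaves $Q$ unchanged. The pairs of perturbations and points $z\in\locus k\rho$ thus lie in countably many submanifolds of codimension $\gamma$. Sard's theorem, applied to their projections to the space of perturbations, completes the proof.
\end{proof}

For Theorem~\ref{thm:KS} we work over $\R$. Given germs $X_1,\dots,X_m$ at $0$, consider the subalgebra $\h:=\{Y\in\f:\ Y(X)(0)=0\}$.

\begin{lemma}\label{lem:vary}
Let $Y_1,\dots,Y_q\in\h$ have top parts that are independent modulo $[\bar\h,\bar\h]$. Then the derivative of $X\mapsto(Y_h(X)(0))_{h\le q}$ is onto $(\R^d)^q$.
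\end{lemma}

\begin{proof}
The argument is a form of Shapiro's lemma in Lie algebra cohomology. Let $T$ act on vector fields by $x_i\mapsto\ad_{X_i}$. Given variations $Z_i$ of $X_i$, let $\Psi$ be the left $T$-linear map on $T_{\ge1}=\bigoplus_iTx_i$ with $\Psi(x_i)=Z_i$. By the Leibniz rule, $\Psi(Y)$ is the variation of $Y(X)$ for every $Y\in\f$. Its value at the origin, $\Psi_0:T_{\ge1}\to\R^d$, is $\mathcal U(\h)$-linear, where $Y\in\h$ acts on $\R^d$ by minus the Jacobian of $Y(X)$ at $0$.

Let $y_1,\dots,y_p$ be a basis of a complement of $\h$. The elements $y^\alpha x_i$ form a $\mathcal U(\h)$-basis of $T_{\ge1}$. The vectors $y_j(X)(0)$ are independent, and $\Psi_0(y^\alpha x_i)$ is the $\alpha$-th derivative of $Z_i$ along them plus derivatives of lower order. Choosing the $Z_i$ degree by degree, we can make $\Psi_0$ agree with any given $\mathcal U(\h)$-linear map on any finite-dimensional subspace.

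On the other hand,
\[
T_{\ge1}=\mathcal U(\h)\h\ \oplus\ \bigoplus_{\alpha\ne0}\mathcal U(\h)y^\alpha.
\]
By Shirshov--Witt, the $Y_h$ belong to a free generating set of $\h$, and such a set is a basis of the module $\mathcal U(\h)\h$. The values $\Psi_0(Y_h)$ can therefore be prescribed arbitrarily.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KS}]
Fix $k$, and regard $E=E_k(0)$ as a function of the jet of $X$. Let $\rho_j=\dim\Delta^j(0)$. Choose a basis $Y_1,Y_2,\dots$ of $\ker E$ with independent top parts and with degrees $k_1\le k_2\le\cdots$. The tangent space to the stratum through $E$ consists of the maps $\dot E$ satisfying
\begin{equation}\label{eq:tangent}
\dot E(Y_h)\in\Delta^{k_h}(0)\qquad\text{for all }h.
\end{equation}
Call the jet \emph{degenerate} if $\dim\ker E\ge2$, $j:=k_1+k_2\le k$ and $\rho_j<d$. This depends only on $\rho_1,\dots,\rho_k$.

If the jet is not degenerate, the nontrivial conditions in~\eqref{eq:tangent} involve only degrees in which $[\bar\h,\bar\h]$ vanishes. By Lemma~\ref{lem:vary}, the map from jets to $E$ is then transversal to the stratum.

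We show that degenerate jets have codimension greater than $d$. Consider a smooth piece of the semialgebraic set of jets with given degenerate ranks. Its tangent vectors satisfy~\eqref{eq:tangent}. Let $\tau$ be the dimension of $[\bar\h,\bar\h]$ in degree $j$; this space vanishes in lower degrees. Lemma~\ref{lem:vary} applies to $w_j-\rho_j-\tau$ of the $Y_h$ of degree at most $j$, including $Y_1$ and $Y_2$. Each imposes $d-\rho_{k_h}\ge1$ independent conditions. Since $\rho_j\le d-1$, the codimension is at least
\[
(d-\rho_{k_1})+(d-\rho_{k_2})+(w_j-\rho_j-\tau-2)\ \ge\ d-1+\Gamma,
\]
where $\Gamma:=w_j-\tau-\rho_{k_1}-\rho_{k_2}$. We need $\Gamma\ge2$. Let $\kappa$ be the dimension of $\bar\h$ in degree $k_2$, and recall that independent elements of $\f$ do not commute.

\emph{Case $k_1<k_2$.} Here $\rho_{k_1}=w_{k_1}-1$, $\rho_{k_2}=w_{k_2}-1-\kappa$ and $\tau\le\kappa$. Bracketing with $\bar Y_2$ embeds $\f_{k_1}$ in $\f_j/\f_{k_2}$. So $w_j\ge w_{k_1}+w_{k_2}$, and $\Gamma\ge2$.

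\emph{Case $k_1=k_2$.} Put $l=\dim\f^{k_1}$. Here $2\le\kappa\le l$, $\rho_{k_1}=w_{k_1}-\kappa$ and $\tau\le\binom\kappa2$. Bracketing with $\bar Y_2$ embeds $\f_{k_1-1}$ in $\f_{j-1}/\f_{k_1}$, and $\Lambda^2\f^{k_1}$ embeds in $\f^j$. So $w_j\ge2w_{k_1}-l+\binom l2$, and
\[
\Gamma\ge\binom l2-\binom\kappa2-l+2\kappa\ge\kappa\ge2.
\]

By Thom's jet transversality theorem, for a residual set of fields the jet extension misses the degenerate jets and is transversal to the manifolds of nondegenerate jets with given ranks. For these fields, $E_k$ is transversal to every stratum. Intersecting over $k$ proves the first assertion.

For distributions, the ranks $\rho_j$ do not depend on the frame, and jets of frames project submersively onto jets of distributions. The sets just considered descend with the same codimensions. Applying Thom's theorem to sections of the Grassmann bundle proves the second assertion.
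\end{proof}

\end{document}
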